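\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\title{How Far Can K-Medoids Be Beaten?\\ A Tight Ratio for Active Learning of Lipschitz Functions\\ of Propagated Node Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to choose which nodes of a graph to label is to propagate the node features and cluster them with K-Medoids. The guarantee for this method is proportional to the clustering cost. We determine how much any learner can improve on it when the class probability is an arbitrary Lipschitz function of the propagated features, queries reveal this probability, and the loss is its mean absolute error. Distances are capped where the Lipschitz condition becomes vacuous. For $d$-dimensional features and $b$ queries, the largest possible improvement is a factor $\Theta(\sqrt{d\kappa})$, where $\kappa$ is the least integer $k\in[1,d]$ with $(ed/k)^k\ge b$, and $\kappa=d$ if there is none. This factor grows from $\sqrt d$ at polynomial budgets to $d$ at exponential ones. Our lower bound holds on every graph and feature matrix, against adaptive randomized learners with the same budget as K-Medoids. For every $d$ and $b$, a single random batch matches it on a grid of features.
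\end{abstract}

\section{Introduction}

Labels are often the scarcest resource in node classification, so the choice of nodes to label matters. \citet{wu2019} proposed FeatProp, which multiplies the feature matrix $X$ by a power of the normalized adjacency matrix $S$ and labels the medoids of the rows of $S^KX$. They bound the loss of the resulting Graph Convolution Network (GCN) by a multiple of the K-Medoids cost, plus a term that vanishes on large graphs. The main step of their analysis is that class probabilities vary in a Lipschitz way with the propagated features.

An upper bound does not say how much is lost by minimizing it. FeatProp chooses all its nodes in advance, and optimal medoids can be chosen deterministically. A competitor may randomize, and it may react to earlier labels as uncertainty sampling does. Wu et al.\ show that their bound is at least as good as the K-Center bound, and they end by asking how label-guided selection should be combined with their method. We ask how far below the K-Medoids cost \emph{any} strategy can go, on a given graph, if it relies on the same Lipschitz property.

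We answer this question up to absolute constants, for the mean absolute error in the class probability. Define
\begin{equation}\label{eq:gamma}
\Gamma(d,b)=\sqrt{d\kappa},\qquad
\kappa=\begin{cases}\min\{k\in\{1,\dots,d\}:(ed/k)^k\ge b\}&\text{if } b\le e^d,\\ d&\text{if } b>e^d.\end{cases}
\end{equation}
\begin{itemize}
\item On every graph with $d$-dimensional features, every adaptive randomized learner with $b$ queries errs, on some Lipschitz target, by at least the optimal $b$-medoid cost divided by $O(\Gamma(d,b))$. This holds even if queries reveal exact class probabilities (Theorem~\ref{th:lower}).
\item For all $d$ and $b$, there is an instance on which one random batch gains a factor $\Omega(\Gamma(d,b))$. For $d\le b\le17^d$, uniform sampling with ordinary binary labels is enough (Theorem~\ref{th:example}).
\item If the Euclidean distance is replaced by any pseudometric on the $n$ nodes, in both the clustering and the Lipschitz condition, the gain is $O(\log n)$. A gain of $\Omega(\log n/\log\log n)$ already occurs with propagated features (Theorem~\ref{th:general}).
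\end{itemize}
The first result is the main contribution. It assumes nothing about the shape of the data, and it allows no slack in the budget, although a single extra medoid can reduce the cost to zero.

\section{Related Works}

\textbf{Clustering-based Active Learning.} \citet{sener2018} bound the loss by a covering radius, and \citet{wu2019} by a mean distance. \citet{axiotis2024} combine clustering with importance sampling to estimate the average of a H\"older loss. \citet{equilbey2026} examines the assumptions behind the radius and mean bounds and the scales at which they are informative. None of these works compares the clustering cost with the best achievable prediction error on each instance.

\textbf{Recovery of Lipschitz Functions.} For deterministic estimation of the average of a Lipschitz function, the optimal error is governed by the $k$-median, or quantization, cost \citep{das2008,creutzig2009}. The closest predecessor of our lower bound is Lemma~3.1 of \citet{das2011}. It shows that with \emph{one} random query in doubling dimension $\beta$, the error is at least the $1$-median cost divided by $4\cdot6^\beta$. That bound concerns the easier task of averaging, so it applies to our task too. For our task we replace the exponential factor by the optimal one in Euclidean space and treat every budget. \citet{creutzig2009} bound randomized integration errors from below by increments of the quantization error at larger budgets. See \citet{krieg2026} for a survey of sampling recovery.

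\textbf{High-dimensional Regression.} \citet{bizeul2025} learn Lipschitz functions under Gaussian, uniform and other log-concave measures by projecting on low-degree polynomials. Theorem~\ref{th:example} is a discretized and stratified version of this estimator, and we claim little novelty for it. Their lower bounds concern log-concave measures, passive noisy samples and budgets up to $\exp(O(\sqrt d\log d))$. Ours concerns arbitrary point sets, adaptive exact queries and all budgets.

\textbf{Borrowed Techniques.} Bumps with random signs go back to \citet{bakhvalov1959}. We use the random partitions of \citet{ckr2004} as analyzed by \citet{gkl2003}, at a scale proportional to the distance from a subset as in \citet{lee2005}. Lemma~\ref{lem:exchange} uses filtering and rerouting steps familiar from $k$-median algorithms \citep{charikar2002,arya2004}. Lemma~\ref{lem:cover} is related to the tensor-power rank bounds of \citet{alon2009}.

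\section{Preliminaries}

An instance consists of a graph with node set $V$, $|V|=n$, a feature matrix $X\in\R^{n\times d}$, a depth $K$ and a constant $\lambda>0$. Let $S$ be the symmetrically normalized adjacency matrix with self-loops, and put
\[
z_v=\lambda\,(S^KX)_v,\qquad \rho(u,v)=\min\{1,\|z_u-z_v\|\}.
\]
Vector norms are Euclidean and logarithms are natural. We write $\avg f=\frac1n\sum_{v}f(v)$ and $\rho(v,T)=\min_{u\in T}\rho(v,u)$, with $\rho(v,\emptyset)=\infty$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. The K-Medoids cost with budget $b\ge1$ is
\[
\Delta_b=\min_{T\subseteq V,\ 1\le|T|\le b}\cost(T),\qquad \cost(T)=\avg\rho(\cdot,T).
\]
If the points $z_v$ have diameter at most $1$, this is exactly $\lambda$ times the optimal mean distance of FeatProp. In general, the cap records that two probabilities never differ by more than $1$.

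\subsection{Targets and Learners}

There are two classes, and $\eta(v)$ is the probability that node $v$ has label $1$. The target class is
\[
\F=\{\eta:V\to[0,1]\ :\ |\eta(u)-\eta(v)|\le\rho(u,v)\text{ for all }u,v\}.
\]
These are the class probabilities that are $\lambda$-Lipschitz in the propagated features. A \emph{learner} knows the instance, queries at most $b$ nodes, receives $\eta(v)$ at each, and outputs $\hat\eta:V\to\R$. It may be adaptive and randomized. It is \emph{one-step} if it chooses all nodes before seeing an answer. The minimax risk is
\[
R_b=\inf_{\text{learners}}\ \sup_{\eta\in\F}\ \E\,\avg|\hat\eta-\eta| .
\]

\citet{wu2019} derive the Lipschitz inequality for GCNs under an idealized model of the activations, and they assume zero loss on labeled nodes. We take the inequality as the definition of the class, and exact answers play the role of zero loss. Exact answers can simulate binary labels, so lower bounds on $R_b$ also hold for binary labels. Our lower bounds concern the whole class $\F$. A smaller class, such as GCNs of a fixed width, may be easier to learn.

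The following folklore fact explains the role of $\Delta_b$.

\begin{proposition}\label{prop:det}
Querying optimal medoids and copying the answer at the nearest one has error at most $\Delta_b$ for every $\eta\in\F$. Every deterministic learner has worst-case error at least $\Delta_b/2$.
\end{proposition}
\begin{proof}
The first claim is the Lipschitz condition. For the second, let $Q$ be the set queried when $\eta=0$, which we may assume nonempty. The target $\rho(\cdot,Q)\in\F$ gives the same answers, and its average is at least $\Delta_b$.
\end{proof}

\section{Limits of Node Selection \& Theoretical Analysis}

Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:example} the matching example. Sections~\ref{sec:other} and~\ref{sec:center} discuss other distances and the K-Center objective. The proofs of the theorems are in the appendix.

\subsection{A Lower Bound on Every Graph}\label{sec:lower}

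\begin{theorem}\label{th:lower}
For every instance with $d$-dimensional features and every budget $b\ge1$,
\[
c\,\frac{\Delta_b}{\Gamma(d,b)}\ \le\ R_b\ \le\ \Delta_b .
\]
\end{theorem}

Up to a constant factor and the cap at $d$, $\kappa$ is the degree at which polynomials in $d$ variables have $b$ coefficients. Table~\ref{tab} lists three regimes.

\begin{table}[ht]\centering
\begin{tabular}{c|ccc}\toprule
Budget & $b\le d^{10}$ & $d\le b\le\exp(d^{0.9})$ & $b\ge2^d$\\\midrule
Order of $\Gamma(d,b)$ & $\sqrt d$ & $\sqrt{d\log b/\log d}$ & $d$\\\bottomrule
\end{tabular}
\caption{The largest possible gain over the K-Medoids bound, for $d\ge2$.}\label{tab}
\end{table}

The proof asks what happens to the clustering cost at a much larger budget $m=\exp(O(\Gamma))$.

\textbf{If the cost collapses,} the data lie close to $m$ points. A nonlinear projection then reduces the dimension to $O(\log m)=O(\Gamma)$, and it suffices to prove a bound that loses a factor linear in the dimension. We do this with two families of random bumps. Small bumps force the learner to query close to the nodes that the medoids serve poorly. Nested bumps around the medoids force it to keep serving the other nodes. An exchange argument shows that $b$ queries cannot do both.

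\textbf{If the cost persists,} we use a Gaussian field with covariance $\exp(-16k\|x-y\|^2)$, where $k=O(\kappa)$. We show that $N$ observations predict this field well only inside a union of $\exp(O(N^{1/k}\log 2N))$ unit balls, in any dimension. For $N=O(bd)$ these balls are too few to cover the data. We then replace the field by an $O(\sqrt{kd})$-Lipschitz approximation whose value at each point carries only $O(d)$ bits. This allows a union bound over all the outputs of an adaptive learner.

\subsection{An Example That Attains the Bound}\label{sec:example}

\begin{theorem}\label{th:example}
For all $d,b\ge1$ there is $n\le b(21d)^d$ with the following property. On any graph with $n$ nodes and invertible $S$, and for any $K$ and $\lambda$, there are features $X\in\R^{n\times d}$ such that the $z_v$ have diameter at most $1$, $\Delta_b\ge b^{-1/d}/40$, and a one-step randomized learner satisfies
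\[
\sup_{\eta\in\F}\E\,\avg|\hat\eta-\eta|\le C\,\frac{\Delta_b}{\Gamma(d,b)} .
\]
If $d\le b\le17^d$, the learner samples nodes uniformly at random and needs only their labels $y_v\sim\mathrm{Bernoulli}(\eta(v))$, drawn independently once per node.
\end{theorem}

For example, $S$ is invertible for a star with at least three nodes. The propagated features in the theorem form a grid in a cube, and the learner estimates the low-frequency cosine coefficients of $\eta$. Theorems~\ref{th:lower} and~\ref{th:example} together give
\[
\sup\ \Delta_b/R_b=\Theta\big(\Gamma(d,b)\big)\qquad\text{for all }d,b\ge1,
\]
where the supremum is over instances of dimension $d$, of any size, with $\Delta_b>0$. By Proposition~\ref{prop:det}, this is also the largest advantage of randomized over deterministic learners.

\subsection{Other Distance Functions}\label{sec:other}

The framework of \citet{wu2019} allows any distance between nodes. The definitions of $\F$, $\Delta_b$ and $R_b$ make sense for any pseudometric $\rho\le1$.

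\begin{theorem}\label{th:general}
For every pseudometric $\rho\le1$ on $n\ge2$ nodes and every $b\ge1$, we have $R_b\ge c\Delta_b/\log n$. For infinitely many $n$, there are an instance with propagated features and a budget $b$ such that $0<R_b\le C\Delta_b\log\log n/\log n$.
\end{theorem}

\subsection{Why K-Center Has No Such Gap}\label{sec:center}

The optimal K-Center radius $\gamma$ bounds the \emph{maximum} error of the nearest-center rule, and a classical argument shows that this bound is tight within a factor $2$. If $\gamma>0$, farthest-first traversal gives $b+1$ nodes $p$ at mutual distance at least $\gamma$. Add to the constant $1/2$ the disjointly supported bumps $(\gamma/2-\rho(\cdot,p))_+$ with random signs. Every learner misses one of them, so its expected maximum error is at least $\gamma/2$. The dependence on $d$ and $b$ therefore comes from passing from the maximum to the mean.

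\section{Conclusion}

For Lipschitz targets and mean absolute error, the K-Medoids guarantee is within a factor $O(\Gamma(d,b))$ of optimal on every graph, and this factor is tight for all $d$ and $b$. It bounds what any combination with label-guided selection can gain over this class. The largest gain is already achieved by a batch chosen without looking at labels. Our constants are large, so the result describes scaling and gives no numerical prediction for benchmark datasets. In terms of $n$ alone, a factor $\log\log n$ separates our two bounds for Euclidean features.

\section*{Broader Impact Statement}
This work is theoretical and uses no data. It concerns the error averaged over nodes, which can be small even when a small group of nodes is predicted badly.

\appendix
\section{Proof of Theorem~\ref{th:lower}}

The upper bound is Proposition~\ref{prop:det}. For the lower bound, write $\Delta=\Delta_b$ and assume $\Delta>0$, so that $n>b$. It suffices to construct a random $\eta\in\F$ on which every deterministic learner has large expected error, since we can condition on the coins of a randomized one. We may assume that the learner queries exactly $b$ distinct nodes. Throughout, $\delta=10^{-3}$. Sections~\ref{app:levels} and~\ref{app:packing} hold for any pseudometric $\rho\le1$. The standard facts (F1)--(F4) are stated in Appendix~\ref{app:tools}.

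\subsection{Levels}\label{app:levels}

Fix an optimal medoid set $M$ with $|M|=b$. Let $s(v)$ be a medoid nearest to $v$, and put $r(v)=\rho(v,M)$. Then $\mu(v)=r(v)/(n\Delta)$ is a probability distribution on $V$. For $\theta\in[1,2)$ and $j\in\mathbb Z$, define
\[
t_j=\theta2^j,\qquad V_j=\{v:t_j\le r(v)<2t_j\},\qquad w(v)=\inf_j|r(v)-t_j| .
\]
The weight $w$ is $1$-Lipschitz, vanishes where $r=0$, and satisfies $w\le t_j/2\le1/2$ on $V_j$. If $\log_2\theta$ is uniform on $[0,1)$, then $w(v)<\delta r(v)$ has probability at most $\log_2\frac{1+\delta}{1-\delta}\le3\delta$. We can therefore fix $\theta$ such that
\begin{equation}\label{eq:theta}
\mu\{w<\delta r\}\le3\delta .
\end{equation}

\begin{lemma}\label{lem:glue}
Suppose each $f_j:V_j\to[-1,1]$ is $(L/t_j)$-Lipschitz. Let $f=wf_j$ on $V_j$, and $f=0$ where $r=0$. Then $f$ is $(1+L)$-Lipschitz and $|f|\le1/2$.
\end{lemma}
\begin{proof}
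For $u,v\in V_j$ we have $|f(u)-f(v)|\le|w(u)-w(v)|+w(v)|f_j(u)-f_j(v)|\le(1+L)\rho(u,v)$. If $v\in V_j$ and $r(u)<t_j$, then $|f(u)-f(v)|\le w(u)+w(v)\le(t_j-r(u))+(r(v)-t_j)\le\rho(u,v)$. Finally, $|f|\le w\le1/2$.
\end{proof}

\subsection{A Bound Linear in the Dimension}\label{app:packing}

\begin{proposition}\label{prop:packing}
Let $D\ge1$. Suppose that for all $0<t\le1/4$, every set with mutual distances greater than $t$ has at most $e^D$ nodes in any closed ball of radius $3t$. Then $R_b\ge c\Delta_b/D$.
\end{proposition}

By (F1), capped Euclidean distances in $\R^d$ satisfy the hypothesis with $D=2d$, because $7\le e^2$.

For $s\in M$, let $\ell_s$ be the distance from $s$ to its fourth nearest medoid, counting $s$ itself. Put $\ell_s=1$ if $b<4$. The next lemma is what lets us compare equal budgets.

\begin{lemma}\label{lem:exchange}
Let $Q\subseteq V$ with $|Q|=b$, and put $\omega_s=\min\{\rho(s,Q),\ell_s\}$. Then
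\[
\frac\Delta2\le\frac1n\sum_{v}\min\{\rho(v,Q),\ r(v)+3\omega_{s(v)}\}.
\]
\end{lemma}
\begin{proof}
Scan the medoids with $\rho(s,Q)>3\ell_s$ in order of nondecreasing $\ell_s$. There are none if $b<4$. Starting from $P=\emptyset$, add $s$ to $P$ whenever $\rho(s,P)>2\ell_s$. Put $T=Q\cup P$, so that $|T|=b+|P|$. A scanned medoid has $\rho(s,T)\le2\ell_s=2\omega_s$. Any other medoid has $\rho(s,T)\le\rho(s,Q)\le3\omega_s$. Hence $\cost(T)$ is at most the right-hand side, and it remains to show $\cost(T)\ge\Delta/2$.

Let every medoid mark one nearest point of $T$. The closed balls of radius $\ell_p$ around the points $p\in P$ are disjoint, and each contains at least four medoids. A medoid in such a ball is within $\ell_p$ of $p$ and farther than $2\ell_p$ from $Q$, so it marks a point of $P$. Since $|M|=|Q|$, at least $4|P|$ points of $Q$ are unmarked.

Delete a uniformly random set of $|P|$ unmarked points of $Q$. This leaves $b$ points, and each point is deleted with probability at most $1/4$. If the nearest point of $T$ to $v$ is deleted, the point marked by $s(v)$ still serves $v$ at distance at most $r(v)+\rho(s(v),T)\le2r(v)+\rho(v,T)$. Taking expectations gives $\Delta\le\cost(T)+\Delta/2$.
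\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
\textbf{Small bumps.} Fix a nonempty level $V_j$, and put $t=\delta t_j/4$ and $a=\delta t/(4D)$. Take a maximal subset of $V_j$ with mutual distances greater than $t$, and call its elements centers. Order the centers at random and draw $\tau$ uniformly from $[t,2t]$. Assign each node of $V_j$ to the first center within distance $\tau$. The resulting cells have diameter at most $\delta t_j$.

For $v\in V_j$, let $B=\{u\in V_j:\rho(u,v)\le a\}$. Only centers within $3t$ of $v$ can reach $B$, and there are at most $e^D$ of them. List them by increasing distance to $B$. Suppose $B$ is split between cells, and the $i$-th listed center is the first in the random order to reach it. Then $\tau$ lies in a fixed interval of length $2a$, and this center precedes the $i-1$ nearer ones. So $B$ is split with probability at most $(2a/t)\sum_{i\le e^D}1/i\le(2a/t)(1+D)\le\delta$.

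Call $v$ \emph{good} if $r(v)>0$, $w(v)\ge\delta r(v)$, and its ball $B$ is not split. By \eqref{eq:theta}, we can fix the partitions so that the good nodes have $\mu$-measure at least $1-4\delta$. For a cell $A\subseteq V_j$, put $p_A(v)=\min\{1,\rho(v,V_j\setminus A)/a\}$ on $A$ and $p_A=0$ elsewhere. The small bumps are the functions $wp_A$. Any signed sum of the $p_A$ is $(2/a)$-Lipschitz on $V_j$. By Lemma~\ref{lem:glue}, any signed sum of all small bumps is $(1+32D/\delta^2)$-Lipschitz and bounded by $1/2$.

\textbf{Nested bumps.} For each $s\in M$ and each $h\in\{2^{-i}:i\ge1\}$ with $h\le\ell_s/4$, take the bump
\[
v\mapsto\min\{h,\ (2h-\rho(v,s))_+\}.
\]
As functions of $\rho(v,s)$, the bumps of one medoid vary on the non-overlapping intervals $[h,2h]$. Any signed sum of them is therefore $1$-Lipschitz. It is bounded by $1/2$ and vanishes unless $\rho(v,s)<\ell_s/2$. A node $v$ satisfies this last inequality for at most three medoids. Indeed, if $s$ has the largest $\ell_s$ among them, all of them lie at distance less than $\ell_s$ from $s$. So any signed sum of all nested bumps is $6$-Lipschitz and bounded by $3/2$.

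\textbf{The random target.} Let $(\psi_i)$ list both families, and let $\xi_i$ be independent uniform signs. With $L_0=7+32D/\delta^2$, put
\[
\eta=\tfrac12+L_0^{-1}\sum_i\xi_i\psi_i\in\F .
\]
Let $H_Q(v)$ be the largest value at $v$ of a bump that vanishes on $Q$, or $0$ if there is none. The maximum exists because only finitely many bumps exceed any positive height. Fix $v$, $Q$ and a maximizing bump. Flipping its sign preserves the event that the learner queries exactly $Q$. On that event it preserves the output and changes $\eta(v)$ by $2H_Q(v)/L_0$. Summing over $Q$ and $v$ gives
\begin{equation}\label{eq:flip}
\E\,\avg|\hat\eta-\eta|\ge L_0^{-1}\min_{|Q|=b}\avg H_Q .
\end{equation}

\textbf{Every $Q$ misses enough bumps.} Fix $Q$, write $H=H_Q$, and let $U=\{v:\rho(v,Q)>\delta r(v)\}$. If $v\in U$ is good, its cell avoids $Q$, so $H(v)\ge w(v)\ge\delta r(v)$. Hence
\[
\avg(r\mathbf 1_U)\le4\delta\Delta+\delta^{-1}\avg H .
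\]
Next let $s=s(v)$. If $\omega_s>8r(v)$, take the power of two $h\in(\omega_s/8,\omega_s/4]$. The corresponding nested bump vanishes on $Q$ and equals $h$ at $v$. So in all cases $\omega_{s(v)}\le8r(v)+8H(v)$. Lemma~\ref{lem:exchange} now gives
\[
\Delta/2\le\delta\Delta+\avg\big((25r+24H)\mathbf 1_U\big)\le101\delta\Delta+(24+25/\delta)\avg H .
\]
Thus $\avg H\ge c\Delta$, and \eqref{eq:flip} completes the proof.
\end{proof}

\subsection{When a Larger Budget Makes the Cost Collapse}

\begin{proposition}\label{prop:collapse}
If $\Delta_m\le\Delta_b/10$, then $R_b\ge c\Delta_b/\log(2m)$.
\end{proposition}
\begin{proof}
Let $T$ attain $\Delta_m$. By (F2) and (F3), there is a $1$-Lipschitz map $h:\R^d\to\R^{d'}$, with $d'\le C\log(2m)$, that shrinks distances within $\{z_v:v\in T\}$ by a factor of at most $2$. Put $\rho'(u,v)=\min\{1,\|h(z_u)-h(z_v)\|\}$. Then $\rho'\le\rho$ on $V$ and $\rho\le2\rho'$ on $T$. Let $\Delta_b'$ and $R_b'$ be the cost and risk for $\rho'$.

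Let $Q$ attain $\Delta'_b$. Replace each $q\in Q$ by a $\rho'$-nearest node $q'\in T$, and call the result $Q'$. For $v\in V$, let $u\in T$ be $\rho$-nearest to $v$, and let $q\in Q$ be $\rho'$-nearest to $v$. Since $\rho'(q,q')\le\rho'(q,u)$,
\[
\rho(u,q')\le2\rho'(u,q')\le4\rho'(u,q)\le4\rho(v,T)+4\rho'(v,Q).
\]
Therefore $\Delta_b\le\cost(Q')\le5\Delta_m+4\Delta_b'$, which gives $\Delta'_b\ge\Delta_b/8$. Every target for $\rho'$ is a target for $\rho$. So $R_b\ge R'_b\ge c\Delta'_b/d'$ by Proposition~\ref{prop:packing}.
\end{proof}

\subsection{Two Lemmas on a Gaussian Field}

Fix an integer $k\ge1$. Let $g$ be the centered Gaussian field on $\R^d$ with $\E\,g(x)g(y)=\exp(-16k\|x-y\|^2)$.

\begin{lemma}\label{lem:cover}
Let $y_1,\dots,y_N\in\R^d$. Let $T\subset\R^d$ be a finite set with mutual distances greater than $1$, such that $\Var(g(x)\mid g(y_1),\dots,g(y_N))\le1/4$ for all $x\in T$. Then
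\[
|T|\le J(N,k):=\big\lfloor2(2N)^{32N^{1/k}}\big\rfloor .
\]
\end{lemma}
\begin{proof}
Assume $T\neq\emptyset$. Put $t=32k$, $\beta=1024kN^{1/k}$ and $F(u)=\sum_{x\in T}e^{-\beta\|x-u\|^2}$. The field is stationary, so we may translate all points and assume that $F$ is maximal at $0$. Define
\[
\Phi(x)=e^{-t\|x\|^2/2}\bigoplus_{i\ge0}\sqrt{t^i/i!}\;x^{\otimes i},\qquad\text{so that}\quad\langle\Phi(x),\Phi(y)\rangle=e^{-t\|x-y\|^2/2}=\E\,g(x)g(y).
\]
Let $\Pi$ be the orthogonal projection on the span of $\Phi(y_1),\dots,\Phi(y_N)$. The conditional variance at $x$ equals $1-\|\Pi\Phi(x)\|^2$, so $\|\Pi\Phi(x)\|^2\ge3/4$ on $T$. For a random vector $Z$ with an independent copy $Z'$, the Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\begin{equation}\label{eq:hs}
\big(\E\|\Pi Z\|^2\big)^2=\big(\operatorname{tr}(\Pi\,\E ZZ^{\top})\big)^2\le N\,\E\langle Z,Z'\rangle^2 .
\end{equation}

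First take $x,x'$ independent and uniform on $T$, and $Z=\Phi(x)$. Then \eqref{eq:hs} gives $\E e^{-t\|x-x'\|^2}\ge1/(2N)$. By Jensen's inequality,
\[
F(0)\ge\E F(x')=|T|\,\E e^{-\beta\|x-x'\|^2}\ge|T|\,(2N)^{-\beta/t}.
\]
Since $\beta/t=32N^{1/k}$, it remains to prove $F(0)<2$.

Suppose $F(0)\ge2$. Now draw $x,x'$ independently from the distribution $\nu(x)=e^{-\beta\|x\|^2}/F(0)$ on $T$. The inequality $F(u)\le F(0)$ says that $\E e^{2\beta\langle x,u\rangle}\le e^{\beta\|u\|^2}$ for all $u$. For each unit vector $u$, Markov's inequality then gives $\Pr(|\langle x,u\rangle|\ge a)\le2e^{-\beta a^2}$. Integrating,
\begin{equation}\label{eq:moment}
\E\langle x,u\rangle^{2k}\le2\,k!/\beta^k\le2(k/\beta)^k .
\end{equation}

If $\|x\|>1/2$, let $Z(x)$ be the part of $\Phi(x)$ with $i\ge k$. Otherwise let $Z(x)=0$. The squared norms of the components of $\Phi(x)$ are the probabilities of a Poisson variable $W$ with mean $t\|x\|^2$. For $\|x\|>1/2$ this mean exceeds $8k$, so
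\[
\|\Phi(x)-Z(x)\|^2=\Pr(W<k)\le2^k\,\E2^{-W}\le(2e^{-4})^k<1/16 .
\]
Hence $\|\Pi Z(x)\|\ge\sqrt3/2-1/4>1/2$ for such $x$. At most one point of $T$ has norm at most $1/2$, and its $\nu$-mass is at most $1/F(0)\le1/2$. Thus $\E\|\Pi Z(x)\|^2\ge1/8$.

When both norms exceed $1/2$, Cauchy--Schwarz over the components $i\ge k$ gives
\[
|\langle Z(x),Z(x')\rangle|\le\left(\frac{|\langle x,x'\rangle|}{\|x\|\,\|x'\|}\right)^k\le2^k\,\Big|\Big\langle x,\frac{x'}{\|x'\|}\Big\rangle\Big|^k .
\]
Otherwise the inner product is zero. By \eqref{eq:moment}, $\E\langle Z(x),Z(x')\rangle^2\le2(4k/\beta)^k=2\cdot256^{-k}/N$. Now \eqref{eq:hs} gives $1/64\le2\cdot256^{-k}$, a contradiction.
\end{proof}

The field $g$ is neither bounded nor Lipschitz, and its exact values have unlimited precision. The next lemma removes all three difficulties.

\begin{lemma}\label{lem:round}
There are constants $C_1$ and $C_2\ge2$, and a random function $\tilde g:\R^d\to[-2/\delta,2/\delta]$ determined by $g$, with the following properties.
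\begin{enumerate}
\item[(a)] $\tilde g$ is always $L$-Lipschitz, where $L=C_2\sqrt{kd}$.
\item[(b)] For each $x$, the value $\tilde g(x)$ lies in a deterministic set of size at most $e^{C_1d}$.
\item[(c)] For each $x$, $\Pr(|\tilde g(x)-g(x)|>3\delta)\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal N\subset\R^d$ be a maximal set with mutual distances greater than $\delta/L$. For $y\in\mathcal N$, obtain $a_y$ by clipping $g(y)$ to $[-1/\delta,1/\delta]$ and rounding to a nearest multiple of $\delta$. Put
\[
\tilde g(x)=\min_{y\in\mathcal N}\big(a_y+L\|x-y\|\big).
\]
This function satisfies (a). Some point of $\mathcal N$ is within $\delta/L$ of $x$, so $-1/\delta\le\tilde g(x)\le1/\delta+\delta$. The minimum is therefore attained in $\mathcal N_x=\{y\in\mathcal N:\|x-y\|\le3/(\delta L)\}$. By (F1), $|\mathcal N_x|\le(1+6/\delta^2)^d$. Each $a_y$ has at most $1+2/\delta^2$ possible values. This proves (b), with $C_1$ independent of $C_2$.

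For $y\in\mathcal N_x$, the variance of $g(y)-g(x)$ is at most $32k\|x-y\|^2\le288k/(\delta L)^2$. So
\[
\Pr\Big(\max_{y\in\mathcal N_x}|g(y)-g(x)|>\delta\Big)\le2\exp\big(C_1d-\delta^4C_2^2d/576\big)\le\delta/2
\]
if $C_2$ is large enough. Also $\Pr(|g(x)|>1/\delta)\le\delta^2$. Outside these two events, $|a_y-g(x)|\le2\delta$ for all $y\in\mathcal N_x$. Then $g(x)-2\delta\le\tilde g(x)\le g(x)+3\delta$, which proves (c).
\end{proof}

\subsection{When the Cost Persists}

\begin{proposition}\label{prop:persist}
Let $k\ge1$ be an integer, $N=\lceil200(C_1+2)bd\rceil$ and $m=b+NJ(N,k)$. If $\Delta_m>\Delta_b/10$, then $R_b\ge c\Delta_b/\sqrt{kd}$.
\end{proposition}
\begin{proof}
\textbf{The random target.} Take an independent copy $(g_j,\tilde g_j)$ of $(g,\tilde g)$ for each level. For $v\in V_j$ put
\[
x_v=\frac{z_v}{\delta t_j},\qquad Y_v=g_j(x_v),\qquad\tilde Y_v=\tilde g_j(x_v),\qquad\eta(v)=\frac12+\frac{\delta\,w(v)\tilde Y_v}{2(1+L)} .
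\]
Put $\eta(v)=1/2$ if $r(v)=0$. On $V_j$, the function $\delta\tilde Y/2$ takes values in $[-1,1]$ and is $(L/t_j)$-Lipschitz for $\rho$. This follows from Lemma~\ref{lem:round}(a) when $\rho(u,v)<1$, and from $L/t_j\ge2$ when $\rho(u,v)=1$. So $\eta\in\F$ by Lemma~\ref{lem:glue}.

Fix a deterministic learner. Convert its output to $\hat Y_v=2(1+L)(\hat\eta(v)-\frac12)/(\delta w(v))$, with $\hat Y_v=0$ if $w(v)=0$. By Lemma~\ref{lem:round}(b), each query has at most $e^{C_1d}$ possible answers. Hence $\hat Y$ lies in a deterministic set $\mathcal Y$ of at most $e^{C_1bd}$ vectors.

\textbf{Random test nodes stay unpredictable.} Draw $v_1,\dots,v_N$ from $\mu$, independently of each other and of the fields. Fix $i\le N$ and the nodes $v_1,\dots,v_{i-1}$, and let
\[
U=\{v:\ r(v)>0,\ \Var(Y_v\mid Y_{v_1},\dots,Y_{v_{i-1}})\le1/4\}.
\]
The fields of different levels are independent, so $U$ meets at most $N$ levels. In each of these, choose a maximal subset of $U\cap V_j$ whose points $x_v$ have mutual distances greater than $1$. It has at most $J(N,k)$ nodes by Lemma~\ref{lem:cover}. Adding these subsets to $M$ gives at most $m$ nodes, which serve every $v\in U\cap V_j$ within distance $\delta t_j\le\delta r(v)$. Therefore
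\[
\Delta/10<\Delta_m\le\delta\Delta+\mu(V\setminus U)\,\Delta,\qquad\text{so}\qquad\mu(V\setminus U)\ge0.099 .
\]

\textbf{A union bound over outputs.} Fix $y\in\mathcal Y$. A Gaussian variable with variance above $1/4$ is farther than $1/4$ from any given number with probability at least $0.61$. So, given $(v_l,Y_{v_l})_{l<i}$, the event $|Y_{v_i}-y_{v_i}|>1/4$ has probability at least $0.099\cdot0.61>0.06$. By (F4), it occurs for at least $0.03N$ indices $i$, except with probability $e^{-N/200}$.

We have $|\mathcal Y|e^{-N/200}\le e^{-2}<1/3$. So with probability at least $2/3$, this conclusion holds for every $y\in\mathcal Y$, including $y=\hat Y$. The test nodes are independent of $(Y,\hat Y)$. Taking the expected fraction of such indices gives
\[
\Pr\big(|Y_v-\hat Y_v|>1/4\big)\ge0.02,
\]
where the probability is over the fields and an independent $v\sim\mu$. By Lemma~\ref{lem:round}(c) and \eqref{eq:theta}, with probability at least $0.02-4\delta$ we have both $|\tilde Y_v-\hat Y_v|>1/5$ and $w(v)\ge\delta r(v)$. In that case $|\hat\eta(v)-\eta(v)|\ge\delta^2r(v)/(10(1+L))$. Consequently,
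\[
\E\,\avg|\hat\eta-\eta|\ \ge\ \Delta\;\E\,\frac{|\hat\eta(v)-\eta(v)|}{r(v)}\ \ge\ \frac{c\Delta}{\sqrt{kd}} .\qedhere
\]
\end{proof}

\subsection{Combining the Two Cases}

If $b>e^d$, then $\Gamma=d$ and Proposition~\ref{prop:packing} applies. Otherwise put $a=ed/\kappa\ge e$. We have $b\le a^\kappa$ by \eqref{eq:gamma}. We also have $d\le a^\kappa$, because $(ed/x)^x$ increases on $[1,d]$. So the number $N$ in Proposition~\ref{prop:persist} satisfies $2N\le a^{C_3\kappa}$ for an absolute integer $C_3$. Choose $k=4C_3\kappa$. Then
\[
N^{1/k}\le a^{1/4},\qquad\log(2N)\le C_3\kappa\log a\le4C_3\kappa\,a^{1/4}.
\]
For $m=b+NJ(N,k)$, it follows that
\[
\log(2m)\le CN^{1/k}\log(2N)\le C\kappa\sqrt a\le C\sqrt{d\kappa}.
\]
If $\Delta_m\le\Delta_b/10$, apply Proposition~\ref{prop:collapse}. Otherwise apply Proposition~\ref{prop:persist}. In both cases $R_b\ge c\Delta_b/\sqrt{d\kappa}$. \qed

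\section{Proof of Theorem~\ref{th:example}}

\textbf{The instance.} Let $q=\lceil20d\,b^{1/d}\rceil$ and $n=q^d\le b(21d)^d$. Split $[0,1]^d$ into $n$ congruent cubic cells, one for each node. Let $x_v$ be the center of the cell of $v$, and let $v(x)$ be the node whose cell contains $x$. Since $S$ is invertible, we can choose $X$ so that $z_v=x_v/\sqrt d$. These points have diameter at most $1$.

By (F1), any $b$ balls of radius $\sqrt d\,b^{-1/d}/10$ have total volume at most $1/2$. So a uniform point of the cube has mean distance at least $\sqrt d\,b^{-1/d}/20$ from any $b$ points. Rounding to a cell center moves a point by at most $\sqrt d/(2q)$. Hence $\Delta_b\ge b^{-1/d}/20-1/(2q)\ge b^{-1/d}/40$.

\textbf{The estimator.} Given $\eta\in\F$, put $\bar f(x)=\eta(v(x))$. By (F3), the map $x_v\mapsto\eta(v)$ has a $d^{-1/2}$-Lipschitz extension $f$, and $|f-\bar f|\le1/(2q)$ on the cube. We construct an estimate $\hat f$ of $\bar f$ and let $\hat\eta(v)$ be its mean over the cell of $v$. Then $\avg|\hat\eta-\eta|\le\int|\hat f-\bar f|$.

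Consider a subcube of side $\sigma$, and rescale it to $[0,1]^d$, so that $f$ becomes $(\sigma/\sqrt d)$-Lipschitz. Let $\varphi_\alpha\propto\prod_i\cos(\pi\alpha_ix_i)$, for $\alpha\in\mathbb Z_{\ge0}^d$, be the orthonormal cosine basis. Integration by parts in each coordinate and Bessel's inequality give
\[
\pi^2\sum_\alpha\|\alpha\|^2\langle f,\varphi_\alpha\rangle^2\le\int\|\nabla f\|^2\le\sigma^2/d .
\]
Let $\Lambda_k=\{\alpha:\sum_i\alpha_i<k\}$, so that $|\Lambda_k|\le\binom{d+k}k$. Let $\Pi_k$ project on the corresponding basis functions. Outside $\Lambda_k$ we have $\|\alpha\|^2\ge k$, and therefore
\begin{equation}\label{eq:bias}
\|\bar f-\Pi_k\bar f\|_{L^2}\le\frac{\sigma}{\pi\sqrt{dk}}+\frac1{2q}.
\end{equation}
Suppose we know a number $y_0$ with $|\bar f-y_0|\le A$ on the subcube. Draw $m$ independent uniform points $u_1,\dots,u_m$ in the subcube, query their nodes, and put
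\[
\hat f=y_0+\sum_{\alpha\in\Lambda_k}\hat c_\alpha\varphi_\alpha,\qquad\hat c_\alpha=\frac1m\sum_{i=1}^m\big(\bar f(u_i)-y_0\big)\varphi_\alpha(u_i).
\]
Then $\E\hat f=\Pi_k\bar f$ and $\Var\hat c_\alpha\le A^2/m$. Hence
\begin{equation}\label{eq:est}
\E\|\hat f-\bar f\|_{L^2}\le\frac{\sigma}{\pi\sqrt{dk}}+\frac1{2q}+A\sqrt{|\Lambda_k|/m}.
\end{equation}
In the first two cases below, $\Delta_b\ge1/680$ and $1/q\le1/\Gamma$, so it suffices to reach error $C/\Gamma$.

\textbf{Case $b<d$.} Here $\Gamma=\sqrt d$. Query one uniform node and predict its value everywhere. The expected error is at most $\sqrt2\,\|\bar f-\Pi_1\bar f\|_{L^2}\le C/\sqrt d$ by \eqref{eq:bias}.

\textbf{Case $d\le b\le17^d$.} Use the whole cube, with $y_0=0$, $A=1$, $m=b$ and $k=\max\{1,\lfloor\kappa/30\rfloor\}\ge\kappa/60$. We claim that $dk|\Lambda_k|\le b$. For $k=1$ this says $d\le b$. Otherwise $\kappa\ge60$. With $a=ed/\kappa\ge e$, the definition of $\kappa$ gives $b\ge(ed/(\kappa-1))^{\kappa-1}\ge a^{\kappa-1}$. Each of $d$, $k$ and $|\Lambda_k|$ is at most $(2ed/k)^k$, and $2ed/k\le120a\le a^6$. So $dk|\Lambda_k|\le a^{18k}\le a^{\kappa-1}\le b$, as claimed. Now \eqref{eq:est} is at most $C/\sqrt{dk}\le C/\Gamma$.

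With binary labels, replace $\bar f(u_i)$ by $y_{v(u_i)}$. Each $\hat c_\alpha$ keeps its mean. Given all labels, its variance is at most $1/b$. Its conditional mean $\sum_vy_v\int_{\text{cell of }v}\varphi_\alpha$ has variance at most $1/(4n)\le1/b$, by Cauchy--Schwarz in each cell. So the last term of \eqref{eq:est} grows by a factor of at most $\sqrt2$.

\textbf{Case $b>17^d$.} Here $\Gamma=d$. Let $p=\lfloor b^{1/d}/17\rfloor\ge b^{1/d}/34$. Split the cube into $p^d$ subcubes of side $1/p$, and draw $17^d$ independent uniform points in each. The answer at the first point serves as $y_0$, with $A=1/p+1/q\le2/p$. Apply \eqref{eq:est} to the other $m\ge16^d$ points with $k=d$, so that $|\Lambda_k|\le4^d$. The expected mean error on each subcube is at most
\[
\frac1{\pi pd}+\frac1{2q}+\frac{2^{1-d}}p\ \le\ \frac{C\,b^{-1/d}}d\ \le\ \frac{C\Delta_b}{\Gamma}.
\]
In all three cases the nodes are chosen before any answer is seen. \qed

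\section{Proof of Theorem~\ref{th:general}}

Proposition~\ref{prop:packing} applies to any pseudometric with $D=\max\{1,\log n\}$, which gives the first claim. For the second, use the instance of Theorem~\ref{th:example} with $b=3^d$. Then $n=(60d)^d$ and $\Gamma=d\ge c\log n/\log\log n$. The risk is positive by the first claim. \qed

\section{Standard Facts}\label{app:tools}

\begin{itemize}
\item[(F1)] A closed ball of radius $a$ in $\R^d$ has volume at most $(5a/\sqrt d)^d$. It contains at most $(1+2a/t)^d$ points with mutual distances greater than $t$.
\item[(F2)] \citep{jl1984} Any set of at most $m$ points in a Euclidean space admits a map $h$ into $\R^{d'}$, with $1\le d'\le C\log(2m)$, such that $\frac12\|x-y\|\le\|h(x)-h(y)\|\le\|x-y\|$ on the set.
\item[(F3)] \citep{kirszbraun1934} A Lipschitz map from a subset of $\R^d$ to $\R^{d'}$ extends to all of $\R^d$ with the same Lipschitz constant.
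\item[(F4)] (Chernoff bound) Suppose each of $N$ successive events has conditional probability at least $p$ given the past. Then fewer than $pN/2$ of them occur with probability at most $e^{-pN/8}$.
\end{itemize}

\end{document}
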